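# RECOVERY OF NEUROENDOCRINE SECRETORY AND KINETIC PARAMETERS WITHOUT PULSE DETECTION: RANDOMIZED VERSUS PERIODIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pituitary hormones are released in bursts, and their secretion and elimination must be inferred from noisy blood concentrations. We ask how well this can be done when no law is assumed for the bursts. The model has a generalized Gamma waveform, biexponential elimination with known weights, and Gaussian assay error. Pulse times and masses are arbitrary, except that interpulse intervals lie in $[\tau,\tau']$, with $\tau'>2\tau>0$, and masses lie in a fixed positive interval. The record lengthens while the mean sampling interval stays fixed.

The answer depends on the sampling schedule. If the $n$ sampling times are independent and uniform, then the basal rate, both elimination rates and the three waveform parameters can be estimated at rate $n^{-1/2}$. This holds uniformly over pulse trains and compact sets of admissible parameters, at every noise level and mean sampling interval. If the times are equally spaced, however finely, then near any non-Erlang waveform none of the six parameters can be estimated uniformly at any polynomial rate, even when the other five are known. For Erlang waveforms of known order, fine enough equal spacing does give $n^{-1/2}$. Pulse frequency admits no uniform polynomial rate under either schedule.

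*Key words and phrases.* Hormonal secretion, deconvolution, incidental parameters, sampling design, minimax rate.

## 1. Introduction

A concentration profile of a pituitary hormone mixes basal release, bursts driven by the hypothalamus, and elimination from the blood. The clinician needs these separately, since a raised concentration may reflect any of them. The standard protocol draws blood at equal intervals and attempts the separation by deconvolution (Veldhuis, Carlson and Johnson [12]; see [13] for a review).

Chattopadhyay, Keenan and Veldhuis [5] start from the premise that the pulse times must be recovered accurately if secretion and kinetics are to be estimated without distortion. They construct candidate pulse sets, and prove that an alternating Metropolis and diffusion scheme converges to a posterior distribution on these sets and the parameters. Johnson [6] samples pulses and parameters jointly. Convergence of a sampler leaves open whether the true parameters are recovered. The difficulty is that of Neyman and Scott [9]. Each new pulse brings an unknown time and mass, and a longer record does not make any one pulse easier to see.

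In the present paper we treat the recovery question itself. We keep the waveform and kinetics of [5], and allow every pulse train which obeys the bounds (3.2) below. The main result is a separation between two schedules having the same number $n$ of samples and the same duration.

* **Randomized sampling (Theorem 4.4).** With independent uniform sampling times, all six secretory and kinetic parameters are estimable at rate $n^{-1/2}$, uniformly over pulse trains and compact admissible parameter sets. No pulse is located, and there may be many pulses per sample.
* **Periodic sampling (Theorem 5.3).** With equally spaced times, near any waveform which is not Erlang, no parameter is uniformly estimable at rate $n^{-\gamma}$ for any $\gamma>0$. This is so however large the fixed number of samples per pulse.

The Erlang exception is real (Theorem 5.4). Pulse frequency has no uniform polynomial rate under either schedule (Theorem 6.1). Under randomized sampling, therefore, kinetics can be recovered much faster than pulses can be counted.

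The closest earlier work that we know is that of Bendory, Boumal, Leeb, Levin and Singer [2], who recover a signal from autocorrelations without detecting its occurrences. Their signal has finite support, and its occurrences lie on the sampling grid and are either well separated or Poisson. Down-sampling is studied in [3], for independent shifted copies. We use their idea that separation simplifies the autocorrelation at short lags, but here the onsets are off the grid and all responses overlap.

That random sampling removes spectral aliasing is due to Shapiro and Silverman [11]; see also Masry [8]. Our lower bounds concern all estimators, spectral or not. They use moment matching, as in Lepski, Nemirovski and Spokoiny [7], Cai and Low [4], and Wu and Yang [15]. The new step is to imitate a small change of kinetics, to any prescribed order, by pulses which respect the minimum interpulse interval.

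## 2. Physiological basis of the assumptions

Hypothalamic pulses are reported in [5] to occur roughly every 45 to 150 minutes. We use two features of this range. There is a shortest interval $\tau$, which we call the refractory period. The longest interval exceeds $2\tau$, so a long interval has room for one more pulse.

Timing and mass also respond to feedback, time of day, age and disease. These effects are often the object of study, so we impose no law on the pulses. As in [12], each time and mass is an unknown constant. This differs from [5], where masses have Gaussian random effects. Our upper bounds hold for every mechanism which respects (3.2) and is independent of the sampling times and assay errors. Our lower bounds concern the whole class, and do not apply to a submodel with a prescribed law of masses.

## 3. Concentration model and sampling schedules

### 3.1. *The model.*

The waveform and the elimination function vanish for $t\le0$, and for $t>0$ are

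$$\psi(t)=\frac{\beta_3}{\Gamma(\beta_1)\beta_2^{\kappa}}\,t^{\kappa-1}e^{-(t/\beta_2)^{\beta_3}},\qquad E(t)=ae^{-\alpha_1t}+(1-a)e^{-\alpha_2t}.$$

Here $\kappa=\beta_1\beta_3$, and $a\in(0,1)$ is known, as in [5]. The waveform is *Erlang* if $\beta_3=1$ and $\beta_1$ is an integer, called its order. Put $\vartheta=(\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3)$, $\theta=(\beta_0,\vartheta)$ and $k=k_\vartheta=\psi*E$. The concentration is

$$X=k*\zeta,\qquad \zeta=\beta_0\,dt+\sum_{j\in\mathbb Z}M_j\delta_{T_j}.\tag{3.1}$$

We call $\theta$ *admissible* if its coordinates are positive, $\alpha_1>\alpha_2$, and $1/\beta_2>\alpha_1$ whenever $\beta_3=1$. The last condition orders the rates in the case where $1/\beta_2$ acts as a third one. The admissible set is open, and $\Theta$ denotes a compact subset of it.

Fix $0<2\tau<\tau'$ and $0<m_0<m_1$. The class $\mathcal P$ consists of all pulse trains with

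$$\tau\le T_{j+1}-T_j\le\tau',\qquad m_0\le M_j\le m_1.\tag{3.2}$$

Fix $\Delta,\sigma>0$ and let $L=n\Delta$. We observe

$$Y_i=X(t_i)+\varepsilon_i,\qquad 1\le i\le n,$$

with independent $N(0,\sigma^2)$ errors. Under *periodic* sampling, $t_i=i\Delta$. Under *randomized* sampling, the $t_i$ are independent, uniform on $[0,L]$, independent of the errors, and recorded. The mean pulsatile secretion and the pulse frequency are

$$\bar m=L^{-1}\sum_{T_j\in[0,L]}M_j,\qquad \bar\nu=L^{-1}\#\{j:T_j\in[0,L]\}.$$

Constants $C$ may depend on all the fixed quantities, but not on $n$ or the train. A function is *rapidly decreasing* if it is bounded by $C_q(1+|t|)^{-q}$ for every $q$. The symbol $O(n^{-\infty})$ has the corresponding meaning.

### 3.2. *The response to a single pulse.*

Let $\alpha_0=a\alpha_2+(1-a)\alpha_1$, so that $\alpha_2<\alpha_0<\alpha_1$.

**LEMMA 3.1.** (i) The functions $k$ and $\nabla_\vartheta k$ are rapidly decreasing, locally uniformly in $\vartheta$. Also, $k$ extends from $(0,\infty)$ to a rapidly decreasing holomorphic function on a sector about the positive axis.

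(ii) Suppose $\psi$ is not Erlang. If complex numbers $w_0,\dots,w_p$ satisfy $\sum_iw_ik(t+i\Delta)=0$ for all $t>0$, then they all vanish.

*Proof.* (i) All absolute moments of $\psi$ and $\nabla_\vartheta\psi$ are finite, while $E$ and $\nabla_\vartheta E$ are bounded by $Ce^{-ct}$. This gives the first claim. The extension is $k(z)=z\int_0^1\psi(zs)E(z-zs)\,ds$. In a narrow sector, it is dominated by an expression of the same form at $|z|$, with other positive parameters.

(ii) Suppose not. By shifting and analytic continuation we may assume $w_0\ne0$. On $(0,\infty)$,

$$(\partial_t+\alpha_1)(\partial_t+\alpha_2)k=\psi'+\alpha_0\psi=:g,$$

so $g$ satisfies the same relation. If $\beta_3>1$, then $g(t+\Delta)/g(t)\to0$ as $t\to\infty$, which forces $w_0=0$.

If $\beta_3\le1$, the relation expresses $g(t)$ through $g(t+\Delta),\dots,g(t+p\Delta)$, and so continues $g$ analytically across $0$. Since $\psi'+\alpha_0\psi=g$, the function $\psi$ also continues across $0$. This forces first $\kappa$ and then $\beta_3$ to be integers. Hence $\psi$ is Erlang, a contradiction. □

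Write $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$ and

$$F_\vartheta(\omega)=|\hat k(\omega)|^2=\hat\psi(\omega)\hat\psi(-\omega)\,\frac{\omega^2+\alpha_0^2}{(\omega^2+\alpha_1^2)(\omega^2+\alpha_2^2)}.$$

This function is even, smooth in $(\vartheta,\omega)$ and positive at $\omega=0$. Both $F_\vartheta$ and $\nabla_\vartheta F_\vartheta$ are bounded by $C(1+\omega^2)^{-1}$.

Rotating the ray of integration extends $\hat\psi(\pm\omega)$ holomorphically to a sector about the positive axis. There Watson's lemma (Olver [10]) gives, as $\omega\to\infty$ and locally uniformly in $\vartheta$,

$$\hat\psi(\pm\omega)\sim c\,(\pm i\beta_2\omega)^{-\kappa}\sum_{j\ge0}A_j(\pm i\beta_2\omega)^{-j\beta_3},\qquad A_j=\frac{(-1)^j\Gamma(\kappa+j\beta_3)}{j!\,\Gamma(\kappa)},$$

with $c>0$. The same argument applied to $\nabla_\vartheta\psi$ shows that the expansion may be differentiated termwise in $\vartheta$. In particular, $F_\vartheta$ has finitely many real zeros. By Cauchy's estimates, each derivative of $1/F_\vartheta$ grows at most polynomially at infinity, locally uniformly in $\vartheta$.

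Define $d_j$ by the formal identity $\sum_{j\ge1}d_jx^j=\log\sum_{j\ge0}A_jx^j$. Then

$$\begin{aligned}\log F_\vartheta(\omega)\sim{}&\text{const}-2(\kappa+1)\log\omega+2\sum_{j\ge1}d_j\cos(\pi j\beta_3/2)(\beta_2\omega)^{-j\beta_3}\\&+\sum_{l\ge1}\frac{(-1)^l}{l}\left(\alpha_1^{2l}+\alpha_2^{2l}-\alpha_0^{2l}\right)\omega^{-2l}.\end{aligned}\tag{3.3}$$

Call a function *flat* if it equals a constant plus $O(\omega^{-\infty})$ as $\omega\to+\infty$.

**LEMMA 3.2.** For admissible parameters:

(i) if $\log F_\vartheta-\log F_{\vartheta'}$ is flat, then $\vartheta=\vartheta'$;

(ii) if $h\cdot\nabla_\vartheta\log F_\vartheta$ is flat, then $h=0$.

*Proof.* We first describe (3.3) in three cases.

(a) If $\beta_3$ is not an integer, then $\beta_3$ is the smallest exponent present which is not an even integer. Its coefficient is $2A_1\cos(\pi\beta_3/2)\beta_2^{-\beta_3}\neq0$. If $\beta_3$ is an integer, only even exponents are present, and we write $c_l$ for the coefficient of $\omega^{-l}$.

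(b) Let $\beta_3=q\ge2$ be an integer. Stirling's formula gives $|A_j|\asymp j!^{\,q-1}q^{qj}j^{c}$ for some real $c$. Hence $\sum_{0<l<j}|A_lA_{j-l}|=o(|A_j|)$. The recursion

$$d_j=A_j-\sum_{0<l<j}(l/j)\,d_lA_{j-l}$$

now gives $d_j=O(|A_j|)$ by induction, and then $d_j/A_j\to1$. Therefore $\limsup_l|c_l|^{1/l}/l^{1-1/q}=C_q/\beta_2$, where $C_q\in(0,\infty)$ depends only on $q$.

(c) If $\beta_3=1$, then $d_j=\kappa(-1)^j/j$. The first sum in (3.3) adds $\kappa\beta_2^{-2l}$ to the power sum in the second, and $|c_l|^{1/l}$ is bounded.

For (i), the term in $\log\omega$ determines $\kappa$. The properties above distinguish the three cases, and determine $\beta_3$ and $\beta_2$ in (a) and (b). The power sums then determine the signed measure $\delta_{\alpha_1}+\delta_{\alpha_2}-\delta_{\alpha_0}$. In (c) they determine this measure plus $\kappa\delta_{1/\beta_2}$. The atoms are distinct and ordered, so $\vartheta$ is determined.

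For (ii), let a dot denote differentiation along $h$. The term in $\log\omega$ gives $\dot\kappa=0$. In each case $d_j\cos(\pi j\beta_3/2)\ne0$ for some $j$, so the term in $\omega^{-j\beta_3}\log\omega$ gives $\dot\beta_3=0$. Next, $\dot\beta_2=0$ follows in (a) from the exponent $\beta_3$, and in (b) from the faster than geometric growth of $d_j$. What remains is a Vandermonde system with the distinct nodes $\alpha_0^2,\alpha_1^2,\alpha_2^2$, and also $\beta_2^{-2}$ in (c). Thus $h=0$. □

## 4. Justification of recovery under randomized sampling

At lags shorter than $\tau$, the autocorrelation of $\zeta$ is an atom at zero plus a constant. We fit the empirical autocorrelation subject only to this constraint. Throughout the section $L\ge2(\tau+\tau')$.

**DEFINITION 4.1.** Let $\mathcal S$ be the set of even positive measures $S$ on $\mathbb R$ such that

$$\int\hat\phi\,dS=v\,\phi(0)+u\,\hat\phi(0)\qquad\text{for all }\phi\in C_c^\infty(-\tau,\tau),\tag{4.1}$$

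with absolutely convergent integrals, for some $v=v(S)$ and $u=u(S)$ satisfying

$$\frac{m_0^2}{2\tau'}\le v\le \frac{m_1^2}{\tau},\qquad 0\le u\le\max_\Theta\Big(\beta_0^2+\frac{2\beta_0m_1}{\tau}\Big).$$

For Schwartz functions $W$, put $G_{\vartheta,S}(W)=\int\hat WF_\vartheta\,dS$.

Fix an even $\chi\in C_c^\infty(-\tau,\tau)$ with $\chi(0)=1$, $\hat\chi\ge0$ and $\hat\chi(0)>0$. Taking $\phi(t)=\chi(t)e^{i\xi t}$ gives

$$\int\hat\chi(\omega-\xi)\,S(d\omega)=v+u\hat\chi(\xi).\tag{4.2}$$

Hence $S[\xi,\xi+1]\le C$ for all $\xi$ and all $S\in\mathcal S$. It follows that $\mathcal S$ is compact under vague convergence, and that $u$, $v$ and $G_{\vartheta,S}(W)$ are continuous.

Let $H_0,H_1,\dots$ be the orthonormal Hermite functions. Define

$$U(W)=\frac{L}{n(n-1)}\sum_{i\ne j}Y_iY_jW(t_i-t_j),\qquad \|G\|_*^2=\sum_{j\ge0}\frac{|G(H_j)|^2}{(1+j)^{4}}.$$

By the Cauchy–Schwarz inequality, $|G(W)|$ is at most $\|G\|_*$ times a continuous Schwartz seminorm of $W$. We also use the standard bound $\|(1+t^2)H_j\|_2\le C(1+j)$. Since $|G_{\vartheta,S}(W)|\le C\|W\|_1$, it shows that $G_{\vartheta,S}$ is continuous in $(\vartheta,S)$ for $\|\cdot\|_*$.

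**LEMMA 4.2.** For each $\theta\in\Theta$, each train in $\mathcal P$ and each $n$, there are $S\in\mathcal S$ and $m^\circ\ge m_0/(2\tau')$ such that

$$\mathbb E\|U-G_{\vartheta,S}\|_*^2\le C_1/n.\tag{4.3}$$

Moreover, with $w=\beta_0+m^\circ$ and $\bar Y$ the sample mean,

$$u(S)=w^2-(m^\circ)^2,\qquad |m^\circ-\bar m|\le C/n,\qquad \mathbb E|\bar Y-\hat k(0)w|^2\le C/n.\tag{4.4}$$

*Proof.* Keep the pulses in $[0,L-\tau]$ and repeat them with period $L$. Let $\zeta^\circ$ be the resulting input, including the basal term. Its pulses are still at least $\tau$ apart. Let $z_l$ be its Fourier coefficients and set $S=\sum_l|z_l|^2\delta_{2\pi l/L}$. By Parseval's identity,

$$\int\hat\phi\,dS=\frac1L\int_{[0,L)}\int_{\mathbb R}\phi(s-t)\,\zeta^\circ(ds)\,\zeta^\circ(dt).$$

If $\phi$ is supported in $(-\tau,\tau)$, pairs of distinct pulses contribute nothing. So (4.1) holds with

$$v=L^{-1}\sum M_j^2,\qquad u=\beta_0^2+2\beta_0m^\circ,\qquad m^\circ=L^{-1}\sum M_j,$$

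the sums being over one period. A period contains between $L/(2\tau')$ and $L/\tau$ pulses, so $S\in\mathcal S$.

Both $X$ and $X^\circ=k*\zeta^\circ$ are uniformly bounded. Lemma 3.1 gives $\int_0^L|X-X^\circ|\le C$, and (4.4) follows. Further,

$$\mathbb EU(W)=\frac1L\int_0^L\!\!\int_0^LX(s)X(t)W(s-t)\,ds\,dt.$$

The quantity $G_{\vartheta,S}(W)$ is the same expression with $X^\circ$ in place of $X$ and $s$ ranging over $\mathbb R$. The two differ by at most $Cn^{-1}\int(1+|t|)|W|$.

Now $U(W)$ is a U-statistic. Its symmetrized kernel has second moment at most $CL\|W\|_2^2$. The conditional mean of that kernel given one observation has second moment at most $C\|W\|_1^2$. Hence $\operatorname{Var}U(W)\le Cn^{-1}(\|W\|_1^2+\|W\|_2^2)$, and so

$$\mathbb E|U(W)-G_{\vartheta,S}(W)|^2\le Cn^{-1}\|(1+t^2)W\|_2^2.$$

Taking $W=H_j$ and summing with the weights $(1+j)^{-4}$ gives (4.3). □

The next lemma says that no change in the pulses can mask a change in $\vartheta$, even to first order.

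**LEMMA 4.3.** For $\vartheta,\vartheta'$ arising from $\Theta$ and $S,S'\in\mathcal S$,

$$|\vartheta-\vartheta'|+|u(S)-u(S')|+|v(S)-v(S')|\le C\,\|G_{\vartheta,S}-G_{\vartheta',S'}\|_*.$$

*Proof.* Otherwise there are $(\vartheta_l,S_l)$ and $(\vartheta_l',S_l')$ for which the left side is $\epsilon_l>0$ and the norm on the right is $o(\epsilon_l)$. Pass to a subsequence along which $\vartheta_l\to\vartheta$, $\vartheta'_l\to\vartheta'$, $S_l\to S$, $S'_l\to S'$, $\epsilon_l\to\epsilon$, and

$$(\vartheta_l-\vartheta'_l,\;u_l-u'_l,\;v_l-v'_l)/\epsilon_l\to(h,\dot u,\dot v)\neq0.$$

The functions $D_l=(F_{\vartheta_l}-F_{\vartheta'_l})/\epsilon_l$ converge boundedly and locally uniformly. Their limit is $D=(F_\vartheta-F_{\vartheta'})/\epsilon$ if $\epsilon>0$, and $D=h\cdot\nabla_\vartheta F_\vartheta$ if $\epsilon=0$.

To divide by $F_{\vartheta_l'}$, we first remove its zeros. Surround the real zeros of $F_{\vartheta'}$ by small closed discs which contain no other zeros. Let $P_l$ be the monic polynomial whose zeros are those of $F_{\vartheta'_l}$ in these discs, with multiplicity. By Hurwitz's theorem, $P_l$ tends to a polynomial $P$ with $P(0)\ne0$. By the maximum principle in the discs and the bounds of Section 3.2, all derivatives of $P_l/F_{\vartheta'_l}$ converge locally uniformly on $\mathbb R$, with uniform polynomial bounds.

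Given $\eta\in C_c^\infty(-\tau,\tau)$, define $\hat\phi_l=P_l\hat\eta$ and $\hat W_l=\hat\phi_l/F_{\vartheta'_l}$. Then $\phi_l$ is supported in $(-\tau,\tau)$, and $W_l$ converges in the Schwartz space. By (4.1),

$$\frac{(G_{\vartheta_l,S_l}-G_{\vartheta'_l,S'_l})(W_l)}{\epsilon_l}=\int\hat W_lD_l\,dS_l+\frac{v_l-v_l'}{\epsilon_l}\phi_l(0)+\frac{u_l-u_l'}{\epsilon_l}\hat\phi_l(0).$$

The left side tends to zero. Pass to the limit, and use (4.1) for $S$ to eliminate $\lim\phi_l(0)$. With $u=u(S)$ and $v=v(S)$, we obtain

$$\int\hat\eta\,Q\,dS=\Big(\frac{u\dot v}{v}-\dot u\Big)P(0)\hat\eta(0),\qquad Q=\frac{P}{F_{\vartheta'}}D+\frac{\dot v}{v}P.\tag{4.5}$$

The function $Q$ is continuous and of polynomial growth. At $+\infty$ it has an asymptotic expansion in real powers of $\omega$ and logarithms.

Suppose this expansion has a nonzero term. Then, for some $c>0$ and all large $\omega$, $Q(\omega)$ has one sign and $|Q(\omega)|\ge\omega^{-c}$. Take $\hat\eta=\hat\chi(\cdot-\xi)\geq 0$ and let $\xi\to\infty$. The region $|\omega-\xi|>\xi/2$ contributes $O(\xi^{-\infty})$ to the integrals in (4.2) and (4.5). By (4.2), the remaining region contributes at least $(2\xi)^{-c}v/2$ in absolute value to (4.5). But the right side of (4.5) is $O(\xi^{-\infty})$. This contradiction shows that $Q=O(\omega^{-\infty})$.

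If $\epsilon=0$, it follows that $h\cdot\nabla_\vartheta\log F_\vartheta$ is flat. If $\epsilon>0$, it follows that $F_\vartheta/F_{\vartheta'}=v(S')/v(S)+O(\omega^{-\infty})$. In both cases Lemma 3.2 gives $h=0$ and $D=0$. Then $Q=\dot vP/v$, so $\dot v=0$. Finally, (4.5) gives $\dot u=0$, contradicting $(h,\dot u,\dot v)\ne0$. □

The estimator has two steps.

**Step 1. (Fit):** Choose $(\tilde\vartheta,\tilde S)$, measurably, to minimize $\|U-G_{\vartheta,S}\|_*$ over $S\in\mathcal S$ and $\vartheta$ arising from $\Theta$. The minimum exists by compactness.

**Step 2. (Split):** Let $\tilde w$ be $\bar Y/\hat k_{\tilde\vartheta}(0)$, truncated to $[0,\max_\Theta\beta_0+m_1/\tau]$. Put

$$\tilde m=\big(\tilde w^2-u(\tilde S)\big)_+^{1/2},\qquad \tilde\beta_0=\tilde w-\tilde m,\qquad\tilde\theta=(\tilde\beta_0,\tilde\vartheta).$$

**THEOREM 4.4.** Under randomized sampling, for every $\Delta,\sigma>0$ and every compact admissible $\Theta$,

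$$\sup_{\theta\in\Theta}\ \sup_{\mathcal P}\ \mathbb E\left(|\tilde\theta-\theta|^2+|\tilde m-\bar m|^2\right)\le C/n.$$

*Proof.* Take $S$ from Lemma 4.2. By minimality,

$$\|G_{\tilde\vartheta,\tilde S}-G_{\vartheta,S}\|_*\le2\|U-G_{\vartheta,S}\|_*.$$

By (4.3) and Lemma 4.3, both $\tilde\vartheta-\vartheta$ and $u(\tilde S)-u(S)$ have mean square at most $C/n$. By (4.4), so has $\tilde w-w$. Finally, $|\tilde m-m^\circ|\le|\tilde m^2-(m^\circ)^2|/m^\circ$, and $m^\circ$ is bounded below. The claims for $\tilde m$ and $\tilde\beta_0$ follow from (4.4). □

The rate is optimal if $\Theta$ has interior points, since $\beta_0$ is a Gaussian location parameter when everything else is known. The upper bound does not use normality. It suffices that the pairs $(t_i,\varepsilon_i)$ be independent and identically distributed, with $\mathbb E(\varepsilon_i\mid t_i)=0$ and $\mathbb E(\varepsilon_i^2\mid t_i)\le\sigma^2$.

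## 5. Limits of recovery under periodic sampling

Choose the unit of time so that $\Delta=1$. Let $\mathbf k_t=(k(i-t))_{i\in\mathbb Z}$ be the sampled response to a unit pulse at $t$, and let $\mathbf e_i$ be the $i$-th unit sequence. We first show that pulses confined to short, widely spaced windows span all sampled signals.

**LEMMA 5.1.** Suppose $\psi$ is not Erlang. Let $I$ be a nonempty open interval and $p$ a positive integer. There are a finite set $A\subset I$ and real coefficients $c_{t,i}$ such that, for all $i\in\mathbb Z$,

$$\mathbf e_i=\sum_{t\in A+p\mathbb Z}c_{t,i}\,\mathbf k_t,\qquad |c_{t,i}|\le C_q(1+|t-i|)^{-q}\quad\text{for every }q.$$

*Proof.* After shrinking and translating, assume $I\subset(-1,0)$. For $|z|=1$, let $K_t(z)\in\mathbb C^p$ have entries $\sum_jk(r+jp-t)z^j$, $0\le r<p$. We claim that $\{K_t(z):t\in I\}$ spans $\mathbb C^p$.

If not, some nonzero $(w_0,\dots,w_{p-1})$ annihilates all these vectors. Extend it by $w_{i+p}=zw_i$, and put $\Phi(t)=\sum_{i\ge0}w_ik(i-t)$. By Lemma 3.1(i), $\Phi$ is analytic on $t<0$. It vanishes on $I$, and hence for all $t<0$. Therefore

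$$0=\Phi(t)-z\Phi(t-p)=\sum_{i=0}^{p-1}w_ik(i-t),\qquad t<0,$$

contrary to Lemma 3.1(ii).

The rest is a standard argument for shift-invariant spaces (see [1]). By compactness of the circle, one finite $A\subset I$ gives a spanning family for every $z$. The matrix $K(z)$ with columns $K_t(z)$, $t\in A$, has the smooth right inverse $K^*(KK^*)^{-1}$. The Fourier coefficients of this inverse are real and rapidly decreasing. Since $K_{t+jp}(z)=z^jK_t(z)$, they give the $c_{t,i}$ for $0\le i<p$. Translation by multiples of $p$ gives the others. □

These coefficients are signed, whereas masses must lie in $[m_0,m_1]$. Gaussian noise lets us transfer the signs from the masses to mixing weights.

For a sequence $x$, let $f_x$ be the density of $N((x_1,\dots,x_n),\sigma^2I_n)$. Let $\partial_y$ denote differentiation in $x$ along $y$. The second moment of a Hermite polynomial gives

$$\|\partial_y^jf_x\|_1\le\sqrt{j!}\,(\|y\|_2/\sigma)^j.\tag{5.1}$$

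Writing the Gaussian as a convolution of $j$ Gaussians of variance $\sigma^2/j$ also gives

$$\|\partial_{y_1}\cdots\partial_{y_j}f_x\|_1\le C_j\|y_1\|_2\cdots\|y_j\|_2.\tag{5.2}$$

For a signed measure, $\|\cdot\|$ denotes total variation.

**LEMMA 5.2.** Let $1\le B_n=o(\log n)$. There are finitely supported signed measures $\lambda_0,\lambda_1$ on $[m_0,m_1]$, with total masses $1$ and $0$ and norms at most $n^{o(1)}$, such that for each fixed $j\ge1$,

$$\Big\|\int f_{x+My}\,\lambda_0(dM)-f_x\Big\|_1=O(n^{-\infty}),$$

$$\Big\|\int f_{x+M_1y_1+\dots+M_jy_j}\prod_{r=1}^j\lambda_1(dM_r)-\partial_{y_1}\cdots\partial_{y_j}f_x\Big\|_1=O(n^{-\infty}).$$

The bounds are uniform in $x$ and in directions of squared norm at most $B_n$.

*Proof.* Take $J+1$ equally spaced nodes from $m_0$ to $m_1$. On the unit disc, the absolute values of their Lagrange polynomials sum to at most

$$\Big(\frac{m_1+1}{m_1-m_0}\Big)^J\frac{(2J)^J}{J!}\le C^J.$$

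Evaluating and differentiating at zero gives measures $\lambda_0,\lambda_1$ of norm at most $C^J$. They send each polynomial $P$ of degree at most $J$ to $P(0)$ and $P'(0)$, respectively.

Expand $f_{x+My}$ in $M$ to order $J$. By (5.1), the first error, and the second when $j=1$, are at most $(CB_n/J)^{(J+1)/2}$. Put $r_n=(\log n)/B_n\to\infty$ and $J=\lceil\log n/\sqrt{\log r_n}\,\rceil$. Then $J=o(\log n)$, and the errors are eventually below $n^{-\sqrt{\log r_n}/4}$.

For $j>1$, split the Gaussian as for (5.2) and replace one convolution factor at a time. □

**THEOREM 5.3.** Consider periodic sampling with any $\Delta,\sigma>0$. Let $\theta$ be admissible with a non-Erlang waveform. Let $h\in\mathbb R^6$ be a unit vector, let $\gamma>0$, and put $\theta_n=\theta+n^{-\gamma}h$. For all large $n$ there are two priors on $\mathcal P$ such that the laws of $Y$, under $\theta$ with the first and under $\theta_n$ with the second, are within $3n^{-2}$ in $L^1$. Consequently

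$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \max_{\theta^*\in\{\theta,\theta_n\}}\ \sup_{\mathcal P}\ \mathbb P_{\theta^*}\Big(|h\cdot(\tilde\theta-\theta^*)|\ge\tfrac12n^{-\gamma}\Big)\ge\tfrac12,$$

where the infimum is over all estimators.

*Proof.* Put $\delta=n^{-\gamma}$ and $N=\lceil n^{\gamma/4}\rceil$, and fix an integer $K\ge6/\gamma$. Write $\mathbf k_t$ and $\mathbf k'_t$ for the sampled responses under $\theta$ and $\theta_n$.

**Step 1. (Slots):** Choose a rational $g\in(2\tau,\tau')$. The *reference train* has a pulse of mass $m_0$ at each point of $g\mathbb Z$. Its $j$-th *slot* is the interval $(jg+\tau,(j+1)g-\tau)$. Inserting at most one pulse in each slot, with mass in $[m_0,m_1]$, gives a train in $\mathcal P$.

Color the slots cyclically with the triples $(c,s,r)$, where $c$ is a residue modulo $2K+2$ and $1\le s,r\le K$. Since $g$ is rational, the slots of any one color contain a set $I+p\mathbb Z$. Thus Lemma 5.1 applies to each color separately.

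Let $\mathbf d$ be the change in the reference concentrations at times $1,\dots,n$ when $\theta$ is replaced by $\theta_n$, extended by zero. Then $\|\mathbf d\|_\infty\le C\delta$. Write $\mathbf d=\sum_b\mathbf d_b$, where $\mathbf d_b$ is supported on the block $((b-1)N,bN]$. There are at most $n$ blocks.

Fix $b$. For $0\le s\le K$, let $R_s$ be the set of times within $sN$ of this block. Let $\Omega_s$ consist of the sets $\mathcal T$ of inserted pulses $(t,M)$ such that:

* all times lie in $R_s$ and all masses in $[m_0,m_1]$;
* only colors $(b\bmod(2K+2),s',r)$ with $s'\le s$ are used, each at most once.

In particular, $\Omega_0=\{\emptyset\}$. Put

$$x(\mathcal T)=\sum_{(t,M)\in\mathcal T}M\mathbf k_t,\qquad x'(\mathcal T)=\mathbf d_b+\sum_{(t,M)\in\mathcal T}M\mathbf k'_t.$$

For large $n$, different blocks never use the same slot. Indeed, either their colors differ, or their regions $R_K$ are at least $N$ apart.

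**Step 2. (Signed imitation):** Let $1\le s\le K$ and $\mathcal T\in\Omega_{s-1}$. We construct a finitely supported signed measure $\rho_s(\mathcal T,\cdot)$ on $\Omega_s$, with total mass zero and norm at most $n^{-\gamma/2}$, such that

$$\Big\|f_{x'(\mathcal T)}-f_{x(\mathcal T)}-\int f_{x(\mathcal T')}\,\rho_s(\mathcal T,d\mathcal T')\Big\|_1\le n^{-3}.\tag{5.3}$$

All estimates below are uniform in $b$ and $\mathcal T$.

Write $x=x(\mathcal T)$ and $y=x'(\mathcal T)-x$. Since $\mathcal T$ has at most $K^2$ pulses, Lemma 3.1(i) gives

$$|y_i|\le C_q\,\delta\,(1+\operatorname{dist}(i,R_{s-1}))^{-q}\quad\text{for every }q.$$

For each $r\le K$, apply Lemma 5.1 to the color $(b\bmod(2K+2),s,r)$. This gives

$$y=\sum_tc^{(r)}_t\mathbf k_t,\qquad\sum_t|c_t^{(r)}|\le C\delta N,\qquad\sum_{t\notin R_s}|c_t^{(r)}|=O(n^{-\infty}).$$

The last bound holds because, when $t\notin R_s$, every index $i$ is at least $N/2$ from $t$ or from $R_{s-1}$. Let $y^{(r)}$ be the sum restricted to $t\in R_s$.

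By Taylor's formula and (5.1),

$$\Big\|f_{x+y}-f_x-\sum_{j=1}^K\frac{1}{j!}\partial_y^jf_x\Big\|_1\le C(\delta N)^{K+1}=o(n^{-3}).$$

By (5.2), replacing $\partial_y^j$ with $\partial_{y^{(1)}}\cdots\partial_{y^{(j)}}$ costs $O(n^{-\infty})$. Expand this product and apply Lemma 5.2 to each term. We obtain (5.3) with

$$\rho_s(\mathcal T,\cdot)=\sum_{j=1}^K\frac1{j!}\sum_{t_1,\dots,t_j\in R_s}\ \prod_{r=1}^jc^{(r)}_{t_r}\int\delta_{\mathcal T\cup\{(t_1,M_1),\dots,(t_j,M_j)\}}\prod_{r=1}^j\lambda_1(dM_r).$$

The new pulses have distinct colors which $\mathcal T$ does not use, so this measure lives on $\Omega_s$. Its total mass is zero because that of $\lambda_1$ is. Its norm is at most $\sum_{j=1}^K(C\delta N\|\lambda_1\|)^j\le n^{-\gamma/2}$ for large $n$.

**Step 3. (Positivity):** Let $\pi_0$ be the unit mass at $\emptyset$. Let $\pi_s=\pi_{s-1}|\rho_s|$, meaning the integral of the variation measure $|\rho_s(\mathcal T,\cdot)|$ against $\pi_{s-1}(d\mathcal T)$. Put

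$$Z=\sum_{s=0}^K\|\pi_s\|,\qquad \mu'_b=\frac1Z\sum_{s=0}^K\pi_s,\qquad \mu_b=\mu_b'+\frac1Z\sum_{s=1}^K\pi_{s-1}\rho_s.$$

Each $\pi_{s-1}\rho_s$ has total mass zero, and $|\pi_{s-1}\rho_s|\le\pi_s$. Hence $\mu_b$ and $\mu'_b$ are both probability measures.

Integrate (5.3) against $\pi_{s-1}/Z$ and sum over $s$. Only the terms carried by $\pi_K$ remain unmatched, and $\|\pi_K\|\le n^{-K\gamma/2}\le n^{-3}$. Therefore

$$\Big\|\int f_{x'(\mathcal T)}\,\mu_b'(d\mathcal T)-\int f_{x(\mathcal T)}\,\mu_b(d\mathcal T)\Big\|_1\le3n^{-3}.\tag{5.4}$$

**Step 4. (Assembly):** Insert pulses into the reference train independently for each block, using $\mu_b$ under $\theta$ and $\mu'_b$ under $\theta_n$. By Step 1, both priors live on $\mathcal P$.

Subtract from $Y$ the reference concentrations under $\theta$. What remains is the noise plus $\sum_bx(\mathcal T_b)$ in the first model, and the noise plus $\sum_bx'(\mathcal T_b)$ in the second. Exchange the summands one at a time. Convolution with a probability measure contracts $L^1$, so each exchange costs at most the bound in (5.4). The total is at most $3n^{-2}$.

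The two error probabilities of any test between the models thus sum to at least $1-o(1)$. Apply this to the test which selects whichever of $h\cdot\theta$ and $h\cdot\theta_n$ is nearer to $h\cdot\tilde\theta$. □

Taking $h$ along a coordinate axis shows that it does not help to know the other five parameters. The proof uses only the conclusions of Lemma 3.1, so it applies to any family of causal responses for which they hold.

An Erlang response does satisfy a recurrence. This can be exploited in the manner of Prony's method (compare [14]).

**THEOREM 5.4.** Let $\Theta$ be a compact admissible set on which $\beta_3=1$ and $\beta_1=r$, a known integer. If $\tau\ge(4r+9)\Delta$, then under periodic sampling there is an estimator with

$$\sup_\Theta\ \sup_{\mathcal P}\ \mathbb E|\tilde\theta-\theta|^2\le C/n.$$

*Proof.* Again $\Delta=1$, and we may take $n$ large. Put $\alpha_3=1/\beta_2$, $(r_1,r_2,r_3)=(1,1,r)$ and $p=r+2$. On $t>0$, $k$ is a combination of the $p$ functions $t^je^{-\alpha_st}$, $0\le j<r_s$. The three leading coefficients, those with $j=r_s-1$, are nonzero because $\alpha_3>\alpha_1>\alpha_0>\alpha_2$.

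Let $b=\beta_0\hat k(0)$ and $V=n^{-1}\sum_{i=1}^n(X(i)-b)$, which is bounded away from zero. For $1\le l\le4p+1=4r+9$, the statistic $n^{-1}\sum_{i\le n-l}Y_iY_{i+l}$ estimates

$$c(l)=b^2+2bV+\frac1n\sum_{T_j,T_{j'}\in[0,n]}M_jM_{j'}\sum_{i\in\mathbb Z}k(i-T_j)\,k(i+l-T_{j'})$$

with mean square error $O(1/n)$.

If $T_{j'}\le T_j$, the second argument of $k$ is positive whenever the first is. Such a pair contributes a combination of the $p$ decaying functions of $l$ above. If $T_{j'}>T_j$, sum over $i'=i+l>T_{j'}$ instead. Then $i'-l-T_j>\tau-l\ge0$, so the pair contributes a combination of the same functions evaluated at $-l$.

Thus $c$ is an exponential polynomial of order at most $2p+1$, with bounded coefficients and constant term $b^2+2bV$. Its coefficient of $l^{r_s-1}e^{-\alpha_sl}$ is the corresponding leading coefficient of $k$ times

$$\frac1n\sum_{0\le T_{j'}\le T_j\le n}M_jM_{j'}\sum_ik(i-T_j)e^{-\alpha_s(i-T_{j'})}.$$

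All terms are nonnegative, and those with $j=j'$ keep the sum bounded away from zero.

Consider the compact set of rates and coefficients obeying these bounds, and its smooth map to $(c(1),\dots,c(4p+1))$. An exponential polynomial of order at most $4p+1$ which vanishes at $4p+1$ consecutive integers vanishes identically. Since the rates are ordered, the map is injective.

A directional derivative of the map has order at most $2p+7\le4p+1$. Its coefficient of $l^{r_s}e^{-\alpha_sl}$ is a nonzero multiple of $\dot\alpha_s$. So the differential is injective as well, and by compactness the map has a Lipschitz inverse.

Least squares therefore estimates $\vartheta$ and $b^2+2bV=(b+V)^2-V^2$ with mean square error $O(1/n)$. Since $\bar Y$ estimates $b+V$, we recover $V$, $b$ and $\beta_0$ as in Theorem 4.4. □

## 6. Application to clinical summaries

Studies of aging and disease report pulse frequency alongside half-lives and secretion. Randomization does not give a polynomial rate for this quantity. The argument is that used for support size by Wu and Yang [15].

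**THEOREM 6.1.** Under either schedule, with $\theta$ admissible and known, for every $\gamma>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\nu}\ \sup_{\mathcal P}\ \mathbb P\big(|\tilde\nu-\bar\nu|\ge n^{-\gamma}\big)\ge\tfrac12.$$

*Proof.* By the binomial tail bound, with probability tending to one no unit interval contains more than $C\log n/\log\log n$ sampling times. Condition on such times. Then $\sup_t\sum_ik(t_i-t)^2=o(\log n)$, so Lemma 5.2 applies to the response of any unit pulse.

Write $\lambda_0=\lambda^+-\lambda^-$ and $\Lambda=\|\lambda^+\|=1+\|\lambda^-\|=n^{o(1)}$. Take the reference train of Theorem 5.3, and draw a mass independently at each slot midpoint in $[0,L]$. Use the law $\lambda^+/\Lambda$ for the first prior, and $(\delta_0+\lambda^-)/\Lambda$ for the second. Mass zero means that no pulse is inserted.

By Lemma 5.2 and the exchange argument in Step 4 above, the two laws of $Y$ are within $O(n^{-\infty})$. The first prior fills every slot, while the second leaves each empty with probability $1/\Lambda$. With probability tending to one, the frequencies therefore differ by at least $1/(2g\Lambda)>2n^{-\gamma}$. The testing argument completes the proof. □

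TABLE 1. Rates of estimation, uniformly over the pulse trains (3.2)

| | Randomized | Periodic, near a non-Erlang waveform | Periodic, Erlang of known order $r$, $\tau\ge(4r+9)\Delta$ |
|---|---|---|---|
| Basal rate, half-lives, waveform | $n^{-1/2}$ | no power of $n$ | $n^{-1/2}$ |
| Mean pulsatile and total secretion | $n^{-1/2}$ | not treated | not treated |
| Pulse frequency | no power of $n$ | no power of $n$ | no power of $n$ |

Randomized sampling also yields probability statements about waveform and kinetics with no prior on the pulses. Consider the set of $\vartheta$ arising from $\Theta$ for which

$$\inf_{S\in\mathcal S}\|U-G_{\vartheta,S}\|_*^2\le C_1/(n\epsilon).$$

By (4.3), it has coverage at least $1-\epsilon$ for every train in $\mathcal P$. By Lemma 4.3, its diameter is at most $C(n\epsilon)^{-1/2}$. Since $\Delta$ is arbitrary in Theorem 4.4, it suffices to randomize any fixed fraction of the draws.

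The results have three limitations.

* We have not evaluated the constants, so the rates do not rank the schedules for a single 24-hour profile.
* Theorem 5.3 does not determine the exact periodic rate, or when uniform consistency is possible.
* Randomization must take place in continuous time. Distinct draws confined to a fixed lattice are a subsample of a periodic schedule, and inherit its lower bound.

## 7. Summary

We have studied the waveform and kinetics of [5] for arbitrary pulse trains obeying (3.2). The refractory period constrains the autocorrelation of the input at short lags. Randomized sampling measures all lags, and this constraint then determines the six secretory and kinetic parameters at the parametric rate, with no pulse detected. Under periodic sampling with a non-Erlang waveform, rare additional pulses can imitate a parameter change of size $n^{-\gamma}$, for every $\gamma>0$. No fixed increase in sampling frequency removes this obstruction, whereas randomizing the sampling times does.

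## REFERENCES

[1] Aldroubi, A. and Gröchenig, K. (2001). Nonuniform sampling and reconstruction in shift-invariant spaces. *SIAM Review* **43** 585–620.

[2] Bendory, T., Boumal, N., Leeb, W., Levin, E. and Singer, A. (2019). Multi-target detection with application to cryo-electron microscopy. *Inverse Problems* **35** 104003. arXiv:1903.06022.

[3] Bendory, T., Jaffe, A., Leeb, W., Sharon, N. and Singer, A. (2020). Super-resolution multi-reference alignment. arXiv:2006.15354.

[4] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[5] Chattopadhyay, S., Keenan, D. M. and Veldhuis, J. D. (2008). Probabilistic recovery of neuroendocrine pulsatile, secretory and kinetic structure: an alternating discrete and continuous scheme. *Quart. Appl. Math.* **66**.

[6] Johnson, T. D. (2007). Analysis of pulsatile hormone concentration profiles with nonconstant basal concentration: a Bayesian approach. *Biometrics* **63** 1207–1217.

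[7] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[8] Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. *IEEE Trans. Inform. Theory* **24** 173–183.

[9] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

[10] Olver, F. W. J. (1974). *Asymptotics and Special Functions.* Academic Press, New York.

[11] Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8** 225–248.

[12] Veldhuis, J. D., Carlson, M. L. and Johnson, M. L. (1987). The pituitary gland secretes in bursts: appraising the nature of glandular secretory impulses by simultaneous multiple-parameter deconvolution of plasma hormone concentrations. *Proc. Natl. Acad. Sci. USA* **84** 7686–7690.

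[13] Veldhuis, J. D., Keenan, D. M. and Pincus, S. M. (2008). Motivations and methods for analyzing pulsatile hormone secretion. *Endocrine Reviews* **29** 823–864.

[14] Vetterli, M., Marziliano, P. and Blu, T. (2002). Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.* **50** 1417–1428.

[15] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
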